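# The Shape of the Smoothing Kernel: Minimax Rates for Contextual Bandits with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed regret compares a contextual bandit algorithm with policies whose actions are blurred by a kernel of bandwidth $h$. We show that for nonparametric policy classes, the shape of this kernel changes the exponent of the regret. For classes of metric entropy $\epsilon^{-p}$ and every bounded, symmetric, unimodal kernel of width $h$, we determine the minimax smoothed regret up to logarithmic factors, in both $T$ and $h$. The customary rectangular kernel is the worst shape, with rate $T^{\max\{1/2,\,p/(p+1)\}}$. The triangular kernel is the best, and attains the full-information rate $T^{\max\{1/2,\,1-1/p\}}$ from bandit feedback. For some shapes in between, adaptive adversaries are polynomially harder than oblivious ones. No continuity is assumed of the losses.

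## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the loss of that action alone. If the actions form an interval and the losses are arbitrary, the best action cannot be found. Krishnamurthy, Langford, Slivkins and Zhang (2020) therefore proposed *smoothed regret*, in which each competing policy has its action perturbed by a kernel of bandwidth $h$. They proved that the optimal rate for a finite policy class $\Pi$ is $\sqrt{(T/h)\log|\Pi|}$.

Their default kernel is rectangular. They also define triangular and other symmetric kernels, but their bound for these depends only on the largest density. This agrees with experience in nonparametric estimation, where the choice among such kernels typically affects only constants. We ask:

> *At a fixed bandwidth, does the shape of the kernel affect how fast one can learn?*

It does, once the policy class is rich. Suppose $\Pi$ has metric entropy $A\epsilon^{-p}$, as Lipschitz policies on $[0,1]^p$ do, and put $\tau=Th^{p+1}/A$. The finite-class bound applied to a net of $\Pi$ gives regret $T\tau^{-1/(p+2)}$ for every shape. Table 1 shows the true rates.

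| Kernel | $\gamma$: stochastic or oblivious | $\gamma$: adaptive | The two rates at $p=2$ |
|---|---|---|---|
| Any (bound from a net) | $\frac1{p+2}$ | $\frac1{p+2}$ | $T^{3/4},\ T^{3/4}$ |
| Rectangular, $\alpha=0$ | $\min\{\frac12,\frac1{p+1}\}$ | $\min\{\frac12,\frac1{p+1}\}$ | $T^{2/3},\ T^{2/3}$ |
| General $\alpha$ | $\min\{\frac12,\frac1p,\frac{1+\alpha}{p+1}\}$ | $\min\{\frac12,\frac1p,\frac{1+\alpha}{p+1+\alpha}\}$ | $T^{1/2},\ T^{4/7}$ at $\alpha=\frac12$ |
| Triangular, $\alpha=1$ | $\min\{\frac12,\frac1p\}$ | $\min\{\frac12,\frac1p\}$ | $T^{1/2},\ T^{1/2}$ |

*Table 1. Regret $T\tau^{-\gamma}$ for the kernel proportional to $(1-|a-u|/h)_+^\alpha$. The last three rows are proved here and are tight up to logarithmic factors.*

Our contributions are as follows.

1. For every symmetric unimodal shape, we express the minimax smoothed regret through an explicit one-dimensional integral (Theorem 1). The integral is a truncated $L^2$ modulus of continuity in the stochastic and oblivious settings, and a truncated Hellinger-type modulus in the adaptive setting.
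2. We evaluate these integrals to obtain Table 1, and show that the rectangular and triangular kernels are the two extremes (Corollaries 2 and 3).
3. Against adaptive adversaries, we extend the characterization to arbitrary kernels, action spaces and entropy growth (Theorem 4).

The lower bounds apply to all algorithms, including those that play unsmoothed actions. Our algorithms enumerate a net of $\Pi$, so they are not computationally efficient.

**Techniques.** Nearby actions have overlapping kernels, so a single observation can estimate the difference of their smoothed losses. We chain such estimates along a tree of policy sets, without forced exploration. The variance is large where a shift changes the kernel by a large fraction of its value, which happens near the edge of the support.

Against an oblivious adversary, part of this cost can be avoided. We write the kernel as a mixture of layers, draw one layer before the first round, and keep it throughout.

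For the lower bounds we hide one good policy among many. The adaptive adversary charges for each action in proportion to the information it reveals, and withdraws the signal when the learner has bought enough of it.

**Roadmap.** Section 3 gives definitions, and Section 4 states the results for the interval. Section 5 presents the general theorem and the algorithm. Upper bounds are proved in Section 6, lower bounds in Section 7, and the corollaries in Section 8.

## 2 Related work

Majzoubi et al. (2020) and Zhu and Mineiro (2022) give efficient algorithms for smoothed benchmarks under realizability assumptions. For finite sets of randomized policies, Eldowa et al. (2024) replace the largest density by a chi-squared capacity, and prove nearly matching lower bounds for several families. Our modulus in Section 5 is a truncated version of their capacity, localized to nearby actions.

For nonparametric classes and finitely many actions, Foster and Krishnamurthy (2018) combine chaining with uniform exploration. They obtain margin regret $T^{(p+2)/(p+4)}$ for $p\le2$ and $T^{p/(p+1)}$ for $p\ge2$. Bibaut et al. (2020) obtain $\sqrt T$ for $p<1$ with stochastic data. These bounds grow polynomially with the number of actions.

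For Lipschitz losses and full information, the minimax rate is $T^{\max\{1/2,1-1/p\}}$ (Hazan and Megiddo, 2007; Rakhlin et al., 2015). Cesa-Bianchi et al. (2017) chain exponential weights under full and one-sided feedback. Closest to our algorithm is that of Eldowa and Gaillard (2026), who use nested exponential weights (Martin et al., 2022) and differences of conditional means along a policy tree. On an interval they obtain $T^{\max\{1/2,p/(p+1)\}}$ for unsmoothed regret, with Lipschitz losses and two observations per round.

We borrow several other tools. Our estimator is a form of implicit exploration (Kocák et al., 2014; Neu, 2015), with a bonus in the manner of Auer et al. (2002). The harmonic sum in Lemma 5 is familiar from one-sided feedback (Cesa-Bianchi et al., 2017). Hiding a good expert among groups of random experts is used by Chase et al. (2025), and we analyze it by the classical second-moment method for mixtures.

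## 3 Smoothed regret and kernel shapes

Policies map contexts to a metric space $\mathcal U$ of recommendations. A kernel assigns to each $u\in\mathcal U$ a probability density $K_u$ on the action space $\mathcal A$. Integrals and inner products over $\mathcal A$ use a fixed base measure.

In round $t\le T$, the environment picks a context $x_t$ and a measurable loss $\ell_t:\mathcal A\to[0,1]$. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. The smoothed regret is
$$\mathrm{Reg}=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[\ell_t(a_t)-\langle K_{\pi(x_t)},\ell_t\rangle\big].$$
The pairs $(x_t,\ell_t)$ may be i.i.d. (*stochastic*), drawn in advance (*oblivious*), or chosen from the past interaction (*adaptive*). In the stochastic setting we also consider
$$\mathrm{Reg}^+=\mathbb E\Big(\sum_t\ell_t(a_t)-T\inf_{\pi}\mathbb E\langle K_{\pi(x)},\ell\rangle\Big)_+,$$
which gives no credit for runs that beat the benchmark.

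**Policy classes.** An *entropy profile* is a nonincreasing function $\epsilon:[1,\infty)\to[0,\infty)$ with $\epsilon(1)\ge\operatorname{diam}\mathcal U$. A class has this profile if, for each $n\ge1$, it can be partitioned into at most $e^n$ cells of diameter at most $\epsilon(n)$. Here the distance between policies is the supremum over contexts. An *$(A,p)$-class* has profile $(A/n)^{1/p}$, that is, metric entropy $A\epsilon^{-p}$. *Minimax regret* means the regret of the best algorithm on the worst class with a given profile.

**Shapes.** Let $\mathcal A=[0,1]$, $h\le1/4$ and $\mathcal U=[h,1-h]$, so that no kernel is cut off by the boundary. Fix $c_0\in(0,1]$. A *shape* is a nondecreasing function $F:(-\infty,1]\to[0,1]$ that vanishes on $(-\infty,0]$ and has $F(1/2)\ge c_0$. The last condition makes $h$ the true width of the kernel
$$K_u(a)=\frac1Z\,F\Big(1-\frac{|a-u|}h\Big),\qquad Z=2h\int_0^1F\in[c_0h,\,2h].$$
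We call $1-|a-u|/h$ the *depth* of $a$ relative to $u$.

**The shape coefficients.** Shifting $u$ by $hr$ can lower $F$ at depth $s$ by $D_r(s)=F(s)-F(s-r)$. With $0/0=0$, define
$$J_{\rm ob}(r,\lambda)=\int_0^1\min\{D_r,\ \lambda D_r^2\}\,ds,\qquad J_{\rm ad}(r,\lambda)=\int_0^1\min\Big\{D_r,\ \frac{\lambda D_r^2}{F}\Big\}\,ds.$$
For either subscript, the *shape coefficient* is
$$\Gamma(\tau)=\inf_{\varrho>0}\Big\{\varrho+\sup_{0<r\le1}J\Big(r,\frac1{\tau\varrho\, r^p}\Big)\Big\}.\tag{1}$$

Throughout, $T\ge3$ and $n_0=20\log T$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. Hidden constants and powers may depend on $p$, $c_0$ and $\alpha$.

## 4 Guarantees on the interval

**Theorem 1.** Fix a shape, $p>0$ and $A\ge1$. Suppose that $\tau=Th^{p+1}/A\ge1$ and that $T$ exceeds a constant depending on $p$ and $c_0$. Then, for $(A,p)$-classes:

(a) The minimax regret in the stochastic and oblivious settings is $\tilde\Theta(T\,\Gamma_{\rm ob}(\tau))$.

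(b) The minimax regret in the adaptive setting is $\tilde\Theta(T\,\Gamma_{\rm ad}(\tau))$. So is the minimax value of $\mathrm{Reg}^+$ in the stochastic setting.

**Corollary 2.** If $F(s)=s^\alpha$ on $(0,1]$, with $\alpha\ge0$, these rates are $\tilde\Theta(T\tau^{-\gamma})$, where
$$\gamma_{\rm ob}=\min\Big\{\frac12,\frac1p,\frac{1+\alpha}{p+1}\Big\},\qquad\gamma_{\rm ad}=\min\Big\{\frac12,\frac1p,\frac{1+\alpha}{p+1+\alpha}\Big\}.$$

**Corollary 3.** Every shape lies between the triangular and the rectangular rates:
$$\Omega\big(\tau^{-\min\{1/2,\,1/p\}}\big)\le\Gamma_{\rm ob}(\tau)\le\Gamma_{\rm ad}(\tau)\le2\tau^{-\min\{1/2,\,1/(p+1)\}}.$$

**Remarks.** Smoothed losses are $O(1/h)$-Lipschitz for every shape. With full information and fixed $h$, the exponent $\min\{1/2,1/p\}$ is therefore always attainable. The third term in Corollary 2 is a cost of bandit feedback. It is inactive for all $p$ exactly when $\alpha\ge1/2$ in the oblivious setting, and exactly when $\alpha\ge1$ in the adaptive setting. Since the triangular kernel is the convolution of two rectangular ones, smoothing the benchmark twice removes this cost.

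The two exponents differ exactly when $0<\alpha<1$ and $1+\alpha<p<1+1/\alpha$. In this range, an algorithm with optimal expected regret on i.i.d. data must offset bad runs by runs that beat the benchmark, by part (b).

**The algorithms.** Part (b) uses Algorithm 1 below. Part (a) draws a random height $\theta\in(0,1]$ once, and runs Algorithm 1 for the shape $\min\{1,F/\theta\}^2$.

## 5 Arbitrary kernels

For $\eta>0$, $\delta\in\mathbb R$ and $q\ge0$, let
$$\psi_\eta(\delta,q)=\frac{\eta\delta^2}{q+\eta|\delta|}.$$
This is the perspective of the convex function $\eta x^2/(1+\eta|x|)$, so it is jointly convex and positively homogeneous in $(\delta,q)$. It is nondecreasing in $|\delta|$ and in $\eta$. For $y\ge0$,
$$\tfrac12\min\{|\delta|,\eta\delta^2/q\}\le\psi_\eta(\delta,q)\le\min\{|\delta|,\eta\delta^2/q\},\tag{2}$$
$$0\le\psi_\eta(\delta,q)-\psi_\eta(\delta,q+y)\le y/\eta.\tag{3}$$

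The *modulus* of a kernel is
$$\omega(\epsilon,\eta)=\sup\ \mathbb E\int\psi_\eta(K_U-K_V,\ \mathbb EK_U).$$
The supremum is over finitely supported exchangeable pairs $(U,V)$ in $\mathcal U$ at distance at most $\epsilon$. The modulus measures the cost of comparing $U$ with $V$ when actions are drawn from the mixture $\mathbb EK_U$.

**Theorem 4.** Fix any kernel and entropy profile. For $R>0$ let $\bar\omega=\bar\omega(R)=\sup_{n\ge1}\omega(\epsilon(n),n/R)$.

(a) On any class with this profile and against any adaptive adversary, the densities $q_t$ played by Algorithm 1 satisfy, with probability at least $1-\beta$,
$$\sup_{\pi\in\Pi}\sum_t\langle q_t-K_{\pi(x_t)},\ell_t\rangle\le O\big(R\log^2T+T\bar\omega\log T+R\log(1/\beta)\big).$$

(b) Suppose $\epsilon(n_0)\ge\operatorname{diam}\mathcal U$ and $T\bar\omega>R$. Then there is a finite class with this profile on which every algorithm has $\mathrm{Reg}\ge R/256-1$ against some adaptive adversary, and $\mathrm{Reg}^+\ge R/1024-\sqrt T$ on some stochastic instance.

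**Remarks.** Let $R^*=\inf_R\{R+T\bar\omega(R)\}$. The choice $R=R^*/3$ satisfies $T\bar\omega>R$ whenever $R^*>0$. So, if the profile allows entropy $n_0$ at the coarsest scale, the adaptive minimax regret lies between $R^*/768-1$ and $O(R^*\log^2T)$.

If all densities are at most $\kappa$ relative to a probability measure, then $\omega(\epsilon,\eta)\le2\eta\kappa$. Part (a) then recovers the bound $\sqrt{T\kappa\log|\Pi|}$ of Krishnamurthy et al., up to logarithmic factors.

**The algorithm.** Let $\mathcal P_0=\{\Pi\}$, and let $\mathcal P_k$ be the common refinement of the partitions for $n=2,4,\dots,2^k$. The cells of $\mathcal P_k$ have diameter at most $\epsilon_k=\epsilon(2^k)$. With $\eta_k=2^{k-1}/R$,
$$\log|\mathcal P_k|\le2^{k+1}=4R\eta_k,\qquad\omega(\epsilon_{k-1},\eta_k)\le\bar\omega.\tag{4}$$
Let $\Delta_k$ be the supremum of $\|K_u-K_v\|_1$ over pairs at distance at most $\epsilon_k$. Let $L$ be the first $k\ge0$ such that $2^k\ge T$ or $\eta_{k+1}\Delta_k>1$.

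The cells of $\mathcal P_0,\dots,\mathcal P_L$ form a tree. Identify each leaf with one policy in it, and let $C_k(\pi)$ be the level-$k$ ancestor of leaf $\pi$. Put $\hat\eta_k=\eta_k/(3L)$ for $1\le k\le L$.

> **Algorithm 1.** Start with score $\Phi(\pi)=0$ at each leaf. In round $t$:
>
> 1. From the bottom up, give each cell $C\in\mathcal P_{k-1}$ the score $\Phi(C)=\hat\eta_k^{-1}\log\sum_{C'}e^{\hat\eta_k\Phi(C')}$, summing over its children.
> 2. Let $Q_t$ be the law of the leaf reached from the root by choosing each level-$k$ child $C'$ with probability proportional to $e^{\hat\eta_k\Phi(C')}$.
> 3. For each cell put $q_C=\mathbb E_{\pi\sim Q_t}[K_{\pi(x_t)}\mid\pi\in C]$. Play $a_t\sim q_t:=q_\Pi$.
> 4. For $1\le k\le L$ and $C\in\mathcal P_k$, put $\delta_{t,C}=q_{\mathrm{parent}(C)}-q_C$ and
> $$z_{t,C}=\frac{\delta_{t,C}(a_t)\,\ell_t(a_t)}{q_t(a_t)+\eta_k|\delta_{t,C}(a_t)|},\qquad b_{t,C}=\int\psi_{\eta_k}(\delta_{t,C},q_t),\qquad y_{t,C}=z_{t,C}+2b_{t,C}.$$
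> 5. Add $\sum_ky_{t,C_k(\pi)}$ to the score of each leaf $\pi$.

## 6 Analysis: upper bounds

### 6.1 Proof of Theorem 4(a)

*Approximation by leaves.* Take $(U,V)$ to be a fixed pair in random order. Jensen's inequality and (2) give
$$\bar\omega\ge\psi_{\eta_{L+1}}(\Delta_L,1)\ge\tfrac12\min\{\Delta_L,\ \eta_{L+1}\Delta_L^2\}.$$
If $\eta_{L+1}\Delta_L>1$, then $\Delta_L\le2\bar\omega$. Otherwise $2^L\ge T$ and $\Delta_L\le R/T$. Replacing a policy by its leaf therefore costs at most $R+2T\bar\omega$. This settles the case $L=0$, so assume $L\ge1$.

*One cell.* Let $\mathbb E_t$ average over $a_t$, given the past and $(x_t,\ell_t)$. Fix $C\in\mathcal P_k$ and drop the subscripts. The definitions give
$$|\eta z|\le1,\qquad|\mathbb E_tz-\langle\delta,\ell\rangle|\le b,\qquad\eta\,\mathbb E_tz^2\le b.$$
By the choice of $L$, also $\eta b\le\eta\|\delta\|_1\le\eta_k\Delta_{k-1}\le1$. Using $e^x\le1+x+x^2$ for $x\le1$,
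$$\mathbb E_te^{\eta(\langle\delta,\ell\rangle-y)}\le e^{\eta\langle\delta,\ell\rangle-2\eta b}\,(1-\eta\mathbb E_tz+\eta b)\le1.\tag{5}$$
The same bounds give $|\eta y|\le3$, $\mathbb E_ty\le\langle\delta,\ell\rangle+3b$ and $\eta\mathbb E_ty^2\le10b$.

*One level.* Write $\mathbb E_Q$ for the average over $\pi\sim Q_t$, with $C=C_k(\pi)$. Draw $\pi'$ as a conditionally independent copy of $\pi$ given $C_{k-1}(\pi)$. The pair $(\pi(x_t),\pi'(x_t))$ is exchangeable, has distance at most $\epsilon_{k-1}$, and has mixture $q_t$. Moreover,
$$\delta_{t,C}=\mathbb E[K_{\pi'(x_t)}-K_{\pi(x_t)}\mid C_k(\pi)=C].$$
Hence $\mathbb E_Q\delta_{t,C}=0$. Jensen's inequality and (4) give $\mathbb E_Qb_{t,C}\le\bar\omega$. So $X_{t,k}=\frac3{\eta_k}\log\mathbb E_Qe^{\eta_ky_{t,C}/3}$ satisfies
$$\mathbb E_te^{\eta_kX_{t,k}/3}\le1+\frac{\eta_k}3\Big(3+\frac{10}3\Big)\bar\omega\le e^{7\eta_k\bar\omega/3}.\tag{6}$$

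*The root score.* If a function $Y$ is added to the leaf scores, the root score increases by $\mathcal E(Y)$, where
$$\mathcal E=\mathcal E_1\circ\dots\circ\mathcal E_L,\qquad\mathcal E_j(Y)=\hat\eta_j^{-1}\log\mathbb E_Q[e^{\hat\eta_jY}\mid C_{j-1}(\pi)].$$
Each $\mathcal E_j$ is monotone and convex, so $\mathcal E$ is convex.

Suppose $Y$ depends only on $C_k(\pi)$. The operators with $j>k$ leave it unchanged. For $j\le k$, raising $\hat\eta_j$ to $\hat\eta_k$ can only increase $\mathcal E_j$. Thus $\mathcal E(Y)\le\hat\eta_k^{-1}\log\mathbb E_Qe^{\hat\eta_kY}$. The increase in round $t$ is therefore
$$\mathcal E\Big(\sum_ky_{t,C_k(\pi)}\Big)\le\frac1L\sum_k\mathcal E\big(Ly_{t,C_k(\pi)}\big)\le\sum_kX_{t,k}.$$
The root score dominates every leaf score, and initially it is at most $\sum_k\hat\eta_k^{-1}\log|\mathcal P_k|\le12L^2R$. So every leaf satisfies
$$\sum_{t,k}y_{t,C_k(\pi)}\le12L^2R+\sum_{t,k}X_{t,k}.\tag{7}$$

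*Conclusion.* Apply Markov's inequality to the supermartingales given by (5) and (6), and take a union bound using (4). With probability at least $1-\beta$, for all $k$ and all $C\in\mathcal P_k$,
$$\sum_t\big(\langle\delta_{t,C},\ell_t\rangle-y_{t,C}\big)\le4R+\frac{\log(2L/\beta)}{\eta_k},\qquad\sum_tX_{t,k}\le7T\bar\omega+\frac{3\log(2L/\beta)}{\eta_k}.$$
For a leaf, $\sum_k\delta_{t,C_k(\pi)}=q_t-K_{\pi(x_t)}$. Since $\sum_k1/\eta_k\le2R$, (7) yields
$$\sum_t\langle q_t-K_{\pi(x_t)},\ell_t\rangle\le(12L^2+4L)R+7LT\bar\omega+8R\log(2L/\beta).$$
Finally, $L\le\lceil\log_2T\rceil$. ∎

Integrating the tail bound gives $\mathrm{Reg}=O(R\log^2T+T\bar\omega\log T)$. The same bound plus $\sqrt T$ holds for $\mathrm{Reg}^+$. Indeed, the learner's total loss and that of a fixed policy each differ from the sum of their conditional means by a martingale of variance at most $T/4$.

### 6.2 The modulus of a shape

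**Lemma 5.** For a kernel of shape $F$, any $r>0$ and any $\eta\ge1/T$,
$$\omega(hr,\eta)\le O\big(J_{\rm ad}(r,\eta/h)\log T+1/T\big).$$

*Proof.* Fix an admissible pair $(U,V)$. Let $\mu$ be the law of $U$, let $q=\mathbb EK_U$, and put
$$\zeta=T^{-2},\qquad W=\frac1{\zeta+\mu([U-h/2,\,U])}.$$
Partition $[0,1]$ into at most $3/h$ intervals of length at most $h/2$. If the atoms of $\mu$ in one interval have masses $w_1,w_2,\dots$ from left to right, they contribute at most
$$\sum_i\frac{w_i}{\zeta+w_1+\dots+w_i}\le\log(1+1/\zeta)$$
to $\mathbb EW$. Hence $\mathbb EW\le(3/h)\log(1+T^2)$.

By exchangeability, at the cost of a factor 2 we may integrate only over actions with $K_U(a)>K_V(a)$. We treat $a\le U$, as the other side is symmetric. Write $a=U-h(1-s)$ with $s\in(0,1]$. Then $K_U(a)-K_V(a)\le D_r(s)/Z$.

Relative to any $u\in[U-h/2,U]$, the action $a$ has depth at least $\min\{s,1/2\}$. So $K_u(a)\ge c_0F(s)/Z$, and hence $q(a)+\zeta/Z\ge c_0F(s)/(ZW)$. By (3) and (2), the integrand is at most
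$$\frac1Z\min\Big\{D_r(s),\ \frac{\eta WD_r(s)^2}{c_0F(s)}\Big\}+\frac\zeta{\eta Z}.$$
Take the expectation at fixed $s$, using concavity in $W$. Then integrate with $da=h\,ds$, and use $h/Z\le1/c_0$ and $\zeta/\eta\le1/T$. ∎

### 6.3 Proof of the upper bounds in Theorem 1

*Part (b).* Take $\varrho$ within a factor 2 of optimal in (1). We may assume $\varrho\le1$, since regret never exceeds $T$. Run Algorithm 1 with $R=T\varrho$.

For $n\ge1$, put $r=\epsilon(n)/h$ and $\eta=n/R\ge1/T$. Then $\eta/h=1/(\tau\varrho r^p)$. Values $r>1$ are dominated by $r=1$, because $D_r=D_1$ on $[0,1]$. Lemma 5 gives $\bar\omega=O(\Gamma_{\rm ad}\log T+1/T)$, and Section 6.1 gives regret $\tilde O(T\Gamma_{\rm ad}+\sqrt T)$. The last term is absorbed, since Corollary 3 implies
$$T\Gamma_{\rm ad}\ge T\Gamma_{\rm ob}=\Omega(\sqrt T).\tag{8}$$

*Part (a).* Let $\theta$ equal 1 with probability $1/2$, and be uniform on $(0,1)$ otherwise. For $y\in[0,1]$,
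$$\mathbb E\min\{1,y/\theta\}^2=\tfrac12y^2+\tfrac12(2y-y^2)=y.$$
So $F=\mathbb EF_\theta$, where $F_\theta=\min\{1,F/\theta\}^2$ is a shape with constant $c_0^2$. Let $K^\theta$ and $Z_\theta$ be its kernel and normalizer. Reweight the law of $\theta$ by the density $Z_\theta/Z\le2/c_0$. Under the new law, $K^\theta$ averages to $K$.

Draw $\theta$ from the new law and run the algorithm of part (b) for $K^\theta$. An oblivious sequence is independent of $\theta$. So the regret against a fixed policy smoothed by $K$ is the average over $\theta$ of the regret against that policy smoothed by $K^\theta$.

Since $\sqrt{F_\theta}=\min\{1,F/\theta\}$,
$$F_\theta(s)-F_\theta(s-r)\le2\sqrt{F_\theta(s)}\,D_r(s)/\theta.$$
It follows that $J^{F_\theta}_{\rm ad}(r,\theta\lambda)\le\frac4\theta J^F_{\rm ob}(r,\lambda)$. Substituting $\varrho/\theta$ for $\varrho$ in (1) gives $\Gamma^{F_\theta}_{\rm ad}\le\frac4\theta\Gamma^F_{\rm ob}$.

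Given $\theta$, the regret is thus at most $\min\{T,\tilde O(T\Gamma_{\rm ob}/\theta)\}$. Values $\theta<1/T$ contribute $O(1)$ to the average. Integrating $1/\theta$ over the rest costs a factor $O(\log T)$. ∎

## 7 Lower bounds

### 7.1 The construction

Fix a profile with $\epsilon(n_0)\ge\operatorname{diam}\mathcal U$, and a number $n\ge n_0$. Take pairs $(u_j,v_j)_{j\le m}$, each at distance at most $\epsilon(n)$, and functions $f_j:\mathcal A\to[-1,1]$. Put
$$\bar q=\frac1{2m}\sum_j(K_{u_j}+K_{v_j}),\qquad G=\frac1m\sum_j\langle K_{u_j}-K_{v_j},f_j\rangle,\qquad I=\frac1m\sum_jf_j^2.$$

*Policies.* There are $N_0\le T^{10}$ groups, each with $N=\lfloor e^{n/2}\rfloor$ policies. A context lists indices $(j_g)_{g\le N_0}$ and signs $(\sigma_i)_{i\le N}$. Each index is uniform on $\{1,\dots,m\}$, and their joint law is specified later. The signs are uniform, and independent of each other and of the indices. Contexts are i.i.d. across rounds.

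Policy $\pi_{g,i}$ recommends $u_{j_g}$ if $\sigma_i=1$, and $v_{j_g}$ otherwise. This class has the given profile: for an entropy budget $n'$, use one cell if $n'<n_0$, the groups if $n_0\le n'<n$, and singletons if $n'\ge n$.

*Environments.* Losses are Bernoulli, generated by comparing the mean with one fresh uniform variable per round. Fix $\bar\ell:\mathcal A\to[1/4,1/2]$, and let $S_{g,t}=\sum_{t'\le t}f_{j_{t',g}}(a_{t'})^2$. We use three kinds of environment.

- The *null* environment has mean loss $\bar\ell$.
- The *planted* environment $(g,i)$ has mean loss $\bar\ell-\sigma_if_{j_g}/8$.
- The *guarded* environment $(g,i)$ acts as the planted one while $S_{g,t-1}<n$, and as the null one afterwards.

Only the last is adaptive. Policy $\pi_{g,i}$ has expected smoothed loss $\langle\bar q,\bar\ell\rangle$ in a null round, and $\langle\bar q,\bar\ell\rangle-G/16$ in a round planted with $(g,i)$. Call group $g$ *exposed* if $S_{g,T}\ge n$, and let $P_g$ be the probability of this under the null.

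**Lemma 6.** Fix an algorithm and a group $g$, and draw $i$ uniformly. The law of the observed history under the guarded environment is within total variation $T^{-2}$ of the null law. Under the planted environment, it is within $P_g+T^{-2}$.

*Proof.* The planted and guarded laws agree on histories where $g$ is not exposed, so the second claim follows from the first.

All expectations below are under the null. The likelihood ratio of the guarded environment $(g,i)$ is $\Lambda_{i,t}=\prod_{t'\le t}(1+\sigma_{t',i}W_{t'})$, where
$$W_t=-\mathbf 1\{S_{g,t-1}<n\}\,\frac{f_{j_{t,g}}(a_t)}8\cdot\frac{\ell_t(a_t)-\bar\ell(a_t)}{\bar\ell(a_t)(1-\bar\ell(a_t))}.$$
Given the past, $x_t$ and $a_t$, this variable has mean zero and variance $\nu_t\le\mathbf 1\{S_{g,t-1}<n\}f_{j_{t,g}}(a_t)^2/12$. Thus $\sum_t\nu_t\le(n+1)/12$ always.

Let $M_t=N^{-2}\sum_i\Lambda_{i,t}^2$. Its conditional mean is $(1+\nu_t)M_{t-1}$, so $M_t\exp(-\sum_{t'\le t}\nu_{t'})$ is a supermartingale. Hence
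$$\mathbb EM_t-\mathbb EM_{t-1}=\mathbb E[\nu_tM_{t-1}],\qquad\mathbb EM_T\le e^{(n+1)/12}/N.$$
By orthogonality of martingale increments, the chi-squared divergence of the mixture from the null is
$$\chi^2=\sum_t\mathbb E[\nu_tM_{t-1}Y_t],\qquad Y_t=\frac{(\sum_i\sigma_{t,i}\Lambda_{i,t-1})^2}{\sum_i\Lambda_{i,t-1}^2}.$$

The learner sees the signs before acting, so $\nu_t$ may be correlated with $Y_t$. However, given the past, Hoeffding's inequality yields $\Pr(Y_t>y)\le2e^{-y/2}$. For $y=2\log(4T)$, the conditional mean of $(Y_t-y)_+$ is then at most $1/T$. Since $\nu_tY_t\le y\nu_t+(Y_t-y)_+$,
$$\chi^2\le(y+1)\,\mathbb EM_T\le2(y+1)e^{(1-5n)/12}\le T^{-4}.$$
The last step uses $n\ge20\log T$. Total variation is at most $\sqrt{\chi^2}$. ∎

On stochastic instances the signal cannot be withdrawn. A learner might then follow a few groups and, with small probability, beat the benchmark by a wide margin. Using many independent groups makes this gain negligible.

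**Lemma 7.** Suppose $T\sup_aI(a)\le n/4$, and that the vector $(f_j(a))_{j\le m}$ takes at most $T^3$ values as $a$ varies. Then there is a class with the given profile on which every algorithm has $\mathrm{Reg}\ge TG/16-1$ on some stochastic instance.

*Proof.* Take $N_0=T^{10}$, independent indices, and $\bar\ell\equiv1/4$. For a fixed action sequence, the groups are exposed independently. Since $e^x\le1+2x$ on $[0,1]$, each is exposed with probability at most $\exp(2T\sup I-n)\le T^{-10}$.

There are at most $T^{3T}$ inequivalent action sequences. By Hoeffding's maximal inequality, the largest exposed fraction over all of them has expectation at most
$$T^{-10}+\sqrt{\frac{3T\log T}{2T^{10}}}\le T^{-10}+2T^{-4}.$$
This bounds the average of $P_g$ for any algorithm. By Lemma 6, a uniformly random planted environment is within total variation $1/T$ of the null. The learner's expected loss there is at least $T/4-1$, while the planted policy has loss $T/4-TG/16$. ∎

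### 7.2 Proof of Theorem 4(b)

Choose $n$ with $\omega(\epsilon(n),\eta)>R/T$, where $\eta=n/R$. We may assume $n\ge n_0$, since $\epsilon(n_0)\ge\operatorname{diam}\mathcal U$ and $\omega$ is nondecreasing in $\eta$. Note that $R<2T$, because $\omega\le2$.

*Choosing the pairs.* Take $(U,V)$ with value at least $R/T$, and draw $m=T$ independent copies $(u_j,v_j)$. Put $\delta_j=K_{u_j}-K_{v_j}$. Given pair $j$, the mean of $\bar q$ is at most $\mathbb EK_U+(K_{u_j}+K_{v_j})/(2m)$. By Jensen's inequality and (3), some outcome of the draw has
$$\hat\omega:=\frac1m\sum_j\int\psi_\eta(\delta_j,\bar q)\ \ge\ \frac RT-\frac1{\eta m}\ \ge\ \frac R{2T}.$$
Fix this outcome, and set
$$f_j=\frac{c\,\eta\delta_j}{\bar q+\eta|\delta_j|},\qquad c=\frac R{8T\hat\omega}\le1.$$
Then
$$G=c\hat\omega=\frac R{8T},\qquad\langle\bar q,I\rangle\le c^2\eta\hat\omega\le\eta G,\qquad I\le\frac1m\sum_j\frac{\eta|\delta_j|}{\bar q}\le2\eta.$$

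*Charging for information.* Set $\bar\ell=\frac14+\frac I{32\eta}$, which lies in $[\frac14,\frac12]$. Take $N_0=m$, and let $g\mapsto j_g$ be a uniformly random cyclic shift. Then the average of $S_{g,T}$ over $g$ equals $\sum_tI(a_t)$.

Let $P$ be the average of $P_g$. Under the null, the learner's expected total loss is at least
$$\frac T4+\frac{Pn}{32\eta}=\frac T4+\frac{PR}{32}.$$
Under the null, every policy has expected total loss at most $T/4+R/256$. Planting $(g,i)$ in all rounds lowers the loss of $\pi_{g,i}$ by $TG/16=R/128$.

*Adaptive adversaries.* Use a guarded environment with $(g,i)$ uniform. Whether a round is planted depends only on the past. By Lemma 6, each round is planted with probability at least $1-P-T^{-2}$, and the learner's expected loss is within $1/T$ of its null value. So the average regret is at least
$$\frac{PR}{32}-\frac1T-\frac R{256}+(1-P-T^{-2})\frac R{128}\ \ge\ \frac R{256}-1.$$

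*Stochastic instances.* If $P\ge1/4$, the null environment has $\mathrm{Reg}^+\ge\mathrm{Reg}\ge R/256$. Suppose $P<1/4$. By Chebyshev's inequality, the learner's total loss under the null is at least $T/4-\sqrt T$ with probability at least $3/4$. By Lemma 6, this event has probability at least $1/4$ in a uniformly random planted environment. There the benchmark total is at most $T/4-R/256$. Hence some planted environment has $\mathrm{Reg}^+\ge\frac14(R/256-\sqrt T)$. ∎

### 7.3 Proof of the lower bounds in Theorem 1

Let $k=\lceil4n_0^{1/p}\rceil$, which is polylogarithmic in $T$. Restrict recommendations to $[\frac12-\frac1k,\frac12+\frac1k]$. This interval has diameter at most $\epsilon(n_0)$, as the construction requires.

For either subscript,
$$J(kr,\lambda)\le k^3J(r,\lambda).\tag{9}$$
To see this, write $D_{kr}(s)=\sum_{i<k}D_r(s-ir)$ and bound the sum by $k$ times its largest term. Since $F(s)\ge F(s-ir)$, the integrand on the left is at most $k^2$ times the sum of $k$ shifted copies of the integrand on the right.

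Put $\varrho=\Gamma(\tau)/3$. By (1), some $r_0\le1$ has $J(r_0,1/(\tau\varrho r_0^p))>\varrho$. Define
$$r=\frac{r_0}k,\qquad n=A(hr)^{-p}\ge n_0,\qquad\lambda=\frac1{\tau\varrho r^p}=\frac n{Th\varrho}.$$
Then $\epsilon(n)=hr$. By (9) and monotonicity in $\lambda$, we have $J(r,\lambda)>\varrho/k^3$.

We use pairs with $u_j\in[\frac12,\frac12+\frac1k]$ and $v_j=u_j-hr$. At an action $a\in[u_j,u_j+h)$ of depth $s$ relative to $u_j$, we have $K_{u_j}(a)-K_{v_j}(a)=D_r(s)/Z$.

*Part (b).* Take $m\ge1/(3hk)$ points $u_j$ spaced $3h$ apart, so that different pairs have disjoint supports. Then $\bar q(a)\le F(s)/(mZ)$ on $[u_j,u_j+h)$. Taking a random pair in random order and using (2),
$$\omega(hr,\eta)\ge\tfrac14J_{\rm ad}(r,\eta m).$$
For $R=T\varrho/(4k^3)$ and $\eta=n/R$ we have $\eta m\ge\lambda$. Hence $T\omega(\epsilon(n),n/R)>R$, and Theorem 4(b) applies. Its additive constant is negligible by (8).

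Its term $-\sqrt T$ is also harmless. If all actions share one fair coin as their loss in each round, then $\mathrm{Reg}^+=\Omega(\sqrt T)$. The larger of the two lower bounds on $\mathrm{Reg}^+$ is $\Omega(R)$.

*Part (a).* Take $m\ge T/(hk)$ points $u_j$ spaced $h/T$ apart. Let $\underline D$ be the step function equal to the infimum of $D_r$ on each interval $(\frac{i-1}T,\frac iT]$, and put $\underline J=\int_0^1\min\{\underline D,\lambda\underline D^2\}$.

The total variation of $D_r$ is at most 2, and $x\mapsto\min\{x,\lambda x^2\}$ is 2-Lipschitz on $[0,\infty)$. By (8), for large $T$,
$$\underline J\ge J_{\rm ob}(r,\lambda)-4/T\ge\varrho/(2k^3).$$
Let $c=\varrho/(4k^3\underline J)\le1$. Define $f_j(a)=c\min\{1,\lambda\underline D(s)\}$ on $[u_j,u_j+h)$, and $f_j=0$ elsewhere. Then
$$G\ge\frac{c\underline J}2=\frac\varrho{8k^3},\qquad\int f_j^2\le c^2h\lambda\underline J\le\frac n{4k^3T}.$$

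The $f_j$ are translates of one function along a lattice of spacing $h/T$, and they are constant on its cells. Hence $I(a)\le\frac T{hm}\int f_1^2\le n/(4T)$ for every $a$. Since $\tau\ge1$ forces $h\ge1/T$, at most $T^3$ cells meet $[0,1]$. Lemma 7 gives $\mathrm{Reg}\ge T\varrho/(128k^3)-1$ on a stochastic instance, which is in particular oblivious. ∎

## 8 Calculations for the corollaries

We use the inequality $\varrho+\min\{x,x^2/\varrho\}\ge x$, valid for all $x,\varrho>0$.

**Corollary 3.** Since $D_r\le F\le1$ and $\int_0^1D_r=\int_{1-r}^1F\in[c_0r/2,\,r]$, Jensen's inequality for $\psi_\lambda(\cdot,1)$ and (2) give
$$\tfrac18c_0^2\min\{r,\lambda r^2\}\le J_{\rm ob}\le J_{\rm ad}\le\min\{r,\lambda r\}.$$
On the left, $r=1$ gives $\Gamma_{\rm ob}=\Omega(\tau^{-1/2})$, and $r=\tau^{-1/p}$ gives $\Gamma_{\rm ob}=\Omega(\tau^{-1/p})$. On the right, take $\varrho=\tau^{-\min\{1/2,1/(p+1)\}}$. Then either $r\le\varrho$, or $\lambda r=r^{1-p}/(\tau\varrho)\le\varrho$. ∎

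**Corollary 2.** Let $w=p+1$ in the oblivious case and $w=p+1+\alpha$ in the adaptive case. Then $\gamma=\min\{\frac12,\frac1p,\frac{1+\alpha}w\}$.

For the upper bound, take $\varrho=\tau^{-\gamma}$. At depth $s$, put $z=\min\{1,r/s\}$ and $y=zs^{1+\alpha}$. We have $D_r(s)\le\max\{1,\alpha\}zs^\alpha$ and $r\ge zs$. So the integrand of $J$ is at most a constant times
$$\frac1s\min\Big\{y,\ \frac{y^2}{\tau\varrho\,z^ps^w}\Big\}.$$
The definition of $\gamma$ gives $z^ps^w\ge y^{1/\gamma}$ and $1/\gamma\ge2$. If $y\ge\varrho$, the second entry of the minimum is therefore at most $\varrho^{2-1/\gamma}/(\tau\varrho)=\varrho$. Thus the integrand is $O(\min\{1,\varrho/s\})$, and $\Gamma=O(\varrho\log(e/\varrho))$.

For the lower bound, Corollary 3 supplies the exponents $1/2$ and $1/p$. For the third, take $r=\tau^{-1/w}$ and integrate over $s\in[r/2,r]$, where $D_r(s)=s^\alpha$. For every $\varrho$, this gives $J=\Omega(\min\{x,x^2/\varrho\})$ with $x=r^{1+\alpha}$. Hence $\Gamma=\Omega(\tau^{-(1+\alpha)/w})$. Theorem 1 completes the proof. ∎

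## 9 Conclusions

For nonparametric policy classes, the bandwidth enters the minimax smoothed regret only through $\tau=Th^{p+1}/A$, and the kernel's shape determines how fast the regret per round decays in $\tau$. A kernel that vanishes linearly at its edge already attains the best possible rate.

Two questions remain. Theorem 4 covers arbitrary kernels against adaptive adversaries, but our oblivious characterization uses unimodality, and we do not know its general form. Also, our rates are worst-case over classes of a given entropy. Which specific classes can be learned faster, or learned at these rates in polynomial time?
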